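# Local linear-kNN smoothing with Gaussian curves: the exact bias of the partial linear slope and a correction of any order

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the effect of the local linear step on the kNN estimator of the slope in semi-functional partial linear regression. The curve is an infinite-dimensional Gaussian element with arbitrary covariance, the regression operators are smooth functions of a Hilbert–Schmidt transform of the curve, and $n^{\varepsilon}\le k=o(n)$. We obtain first-order expansions of the estimation error for the local constant smoother and for local linear smoothers based on a projection or on a power of the distance. Under an additional regularity condition, fitting a line in the distance multiplies the leading error of the slope by a factor larger than one, whatever the covariance. For Brownian motion the factor is nine. We then construct weights, computed from the neighbours' distances alone, which raise the rate of the kNN estimator to any prescribed integer power when the operators are correspondingly regular.

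**Mathematics Subject Classification (2020).** 62G08, 62G20, 62R10, 60G15

**Keywords.** Functional data analysis, partial linear regression, kNN estimation, local linear estimation, Gaussian small balls, bias reduction

## 1. Introduction

The regression of a scalar response on a curve $\xi$ and a vector $\mathbf X$ is often described by the semi-functional partial linear model of [1],
$$Y=\mathbf X^T\beta+m(\xi)+\epsilon .$$
As in [15, 17], one smooths the curve out of $Y$ and $\mathbf X$ and applies least squares to the residuals. Kernel weights are used in [1] and kNN weights in [13]. Kedir et al. [12] use the local linear-kNN weights of [2, 3], which regress the neighbours' responses on a single scalar *locating function*.

The reason for the local linear step is the expectation of a smaller bias. The theory in [12] does not show whether this expectation is met. It requires neighbourhoods that shrink polynomially in $n$, so that the bias is negligible with or without that step. For an infinite-dimensional Gaussian curve they shrink more slowly, and the bias dominates (see [8] for kernel regression). We therefore ask what the local linear step does to the slope in that case, and what should replace it.

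We work with any infinite-dimensional Gaussian law, with smooth functions of a Hilbert–Schmidt transform of the curve, and with $n^\varepsilon\le k=o(n)$. Theorem 3.1 gives the first-order error of the slope. Under a further regularity condition, the error of the kNN estimator is $t_n^{-2}(D_1+o_P(1))$, with $t_n$ and $D_1$ explicit, and the following holds.

- A line fitted in the distance multiplies the leading term by $(\kappa_n-1)^2$, where $\kappa_n>2$ for every covariance. For Brownian motion the factor tends to $9$.
- A line fitted in a fixed projection deletes one coordinate of a drift term and in general leaves the rate unchanged.
- New weights, polynomial of degree $R$ in the squared distances, have error of order $t_n^{-2(R+1)}$ under a regularity condition of order $R$ (Theorem 3.3). They use no information on the covariance. For Brownian motion and $k\le n^{1-\varepsilon}$, the rate $(\log n)^{-4}$ becomes $(\log n)^{-4(R+1)}$.

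The closest bias results are the following. Ferraty et al. [10] obtain a term of order $h$, the bandwidth, whose coefficient is an unspecified derivative of a conditional mean. Bias bounds for functional local linear estimators are given in [3, 4, 11], and bias reduction for functional estimators is studied in [6]. Extrapolation to distance zero is analysed in [7, 14] for a covariate with a density on $\mathbb R^d$. Nearest neighbour weights that cancel bias terms, under constraints depending on $d$, appear in [5]. Graph Dirichlet energies for Gaussian data in infinite dimension are studied in [18]. Our proofs use the exponential tilting and local limit method for Gaussian balls (see [16]); the logarithmic size of a ball with random centre is known from [9]. To our knowledge, the expansions below and the weights (2.3) are new.

Section 2 defines the estimators. Section 3 contains the assumptions and results, Section 4 treats examples, and Section 5 discusses limitations. The proofs are in Appendix A.

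## 2. The model and its estimation

Let $\mathcal H$ be a separable Hilbert space. We observe i.i.d. triples $(Y_i,\mathbf X_i,\xi_i)$, $1\le i\le n$, with
$$Y_i=\mathbf X_i^T\beta+m(\xi_i)+\epsilon_i,\qquad \mathbf X_i=g(\xi_i)+\eta_i\in\mathbb R^p,\qquad \xi_i\in\mathcal H .$$
Given weights $W_{ij}$ with $\sum_jW_{ij}=1$, put $\widetilde{\mathbf X}_i=\mathbf X_i-\sum_jW_{ij}\mathbf X_j$ and $\widetilde Y_i=Y_i-\sum_jW_{ij}Y_j$. The estimators are
$$\widehat\beta=\Big(\sum_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\Big)^{-1}\sum_i\widetilde{\mathbf X}_i\widetilde Y_i,\qquad \widehat m(\xi_i)=\sum_jW_{ij}(Y_j-\mathbf X_j^T\widehat\beta).$$

Let $h_i$ be the radius of the smallest closed ball centred at $\xi_i$ that contains $k$ curves. All weights are supported on $\mathcal N_i=\{j:\|\xi_j-\xi_i\|<h_i\}$, which contains $i$. For $j\in\mathcal N_i$, put
$$u_{ij}=1-\|\xi_j-\xi_i\|^2/h_i^2,\qquad K_{ij}=u_{ij}^{\ell},$$
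where $\ell\ge0$ is a fixed integer. The values $\ell=0$ and $\ell=1$ give the uniform and quadratic kernels.

The local constant weights $W_{ij}\propto K_{ij}$ define $\widehat\beta^{\,c}$. The local linear weights of [12] are
$$W_{ij}\propto\sum_{l\in\mathcal N_i}\varrho_{il}(\varrho_{il}-\varrho_{ij})K_{il}K_{ij},\qquad\varrho_{ij}=\varrho(\xi_j,\xi_i).\tag{2.1}$$
We consider two kinds of locating function,
$$\varrho(z,x)=\langle\theta,z-x\rangle\quad(\theta\text{ a fixed unit vector}),\qquad\varrho(z,x)=\|z-x\|^\gamma\quad(\gamma>0).\tag{2.2}$$
They define $\widehat\beta^{\,\theta}$ and $\widehat\beta^{\,\gamma}$, respectively.

For a fixed integer $R\ge0$, the *weights of order $R$* are
$$W_{ij}=\sum_{l=0}^Rc_{il}\frac{u_{ij}^l}{l!},\qquad\text{where}\quad\sum_{l=0}^Rc_{il}\sum_{j\in\mathcal N_i}\frac{u_{ij}^{l+r}}{(l+r)!}=1_{\{r=0\}}\quad(0\le r\le R).\tag{2.3}$$
They define $\widehat\beta^{[R]}$. For $R=0$ these are the uniform kNN weights. For $R=1$,
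$$W_{ij}\propto\sum_{l\in\mathcal N_i}u_{il}(u_{il}-2u_{ij}),$$
which has the pairwise form of (2.1), with an extra factor $2$.

The estimators are defined arbitrarily when a linear system is singular. The probability of this event tends to zero.

## 3. Asymptotic properties

### 3.1. Technical assumptions

**(H1):** The law $\mu$ of $\xi$ is centred Gaussian. Its covariance $C$ has an orthonormal eigenbasis $(e_j)_{j\ge1}$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$.

**(H2):** $\mathbb E(\eta\mid\xi)=0$ and $\mathbb E(\epsilon\mid\mathbf X,\xi)=0$. The variables $\mathbb E(|\eta|^2\mid\xi)$ and $\mathbb E(\epsilon^2\mid\mathbf X,\xi)$ are bounded, and $\Sigma=\mathbb E\eta\eta^T$ is positive definite.

**(H3):** There is a Hilbert–Schmidt operator $T\neq0$ from $\mathcal H$ into a separable Hilbert space such that each $f\in\{m,g_1,\dots,g_p\}$ has the form $F\circ T$. Here $F$ is infinitely Fréchet differentiable, and each of its derivatives has at most polynomial growth.

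**(H4):** $k/n\to0$, and $k\ge n^\varepsilon$ for some $\varepsilon>0$.

Some results also use

**(S$_R$):** $\sum_j\lambda_j^{-2R-1}\|Te_j\|^2<\infty$.

**Comments on the assumptions.** No rate of decay is imposed on the eigenvalues. Assumption (H3) covers multi-index models with arbitrary indices, as well as operators that depend on infinitely many coordinates. Smooth functions of finitely many principal component scores satisfy every (S$_R$). Assumption (H4) includes the values of $k$ considered in [12].

The distance satisfies condition (A4) of [12], that $|\varrho|$ be comparable to the distance, but not the centring condition (A5). Projections are the type of locating function used in the computations of [12], and they do not satisfy (A4). In our setting no continuous $\varrho$ satisfies both conditions. Indeed, (A4) forces a constant sign on the connected set $\mathcal H\setminus\{x\}$, and the ratio in (A5) then stays away from zero. This is why we study both families in (2.2).

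### 3.2. Main results

Put $L=\log(n/k)$ and $q_j(t)=t\lambda_j/(1+t\lambda_j)$. Define $t_n$ by
$$\tfrac12\sum_j\big\{\log(1+t_n\lambda_j)-q_j(t_n)+q_j(t_n)^2\big\}=L .$$
Then $t_n\to\infty$ and $t_n=n^{o(1)}$ (Lemma A.2). With $q_j=q_j(t_n)$, set
$$\kappa_n=2+\frac{4\sum_jq_j(1-q_j)^2}{\sum_jq_j^2(3-2q_j)}>2,\qquad b_n^2=\sum_j\lambda_j(1-q_j)^2\|Te_j\|^2 .$$
We have $b_n\ge c/t_n$ for some $c>0$, and $b_n=o(t_n^{-1/2})$ by dominated convergence. Write $\Delta f=\sum_jD^2f[e_j,e_j]$, and for $\kappa\ge0$ let
$$\mathcal B_n^\kappa f(x)=-\Big\langle\nabla f(x),\big\{(I+t_nC)^{-1}-\kappa t_nC(I+t_nC)^{-2}\big\}x\Big\rangle+\frac{1-\kappa}{2t_n}\Delta f(x).$$
Operators act on $g$ componentwise.

**Theorem 3.1.** *Assume (H1)–(H4), and define $\mathcal A_n$ and $a_n$ as follows.*

**(i)** *For $\widehat\beta^{\,c}$: $\mathcal A_n=\mathcal B_n^0$ and $a_n=b_n$.*

**(ii)** *For $\widehat\beta^{\,\theta}$, with $\theta$ in the range of $T^*$: $a_n=b_n$ and*
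$$\mathcal A_nf(x)=\mathcal B_n^0f(x)+\langle\nabla f(x),\theta\rangle\langle\theta,(I+t_nC)^{-1}x\rangle .$$

**(iii)** *For $\widehat\beta^{\,\gamma}$, assuming $\kappa_nb_n\to0$: $\mathcal A_n=\mathcal B_n^{\kappa_n/\gamma}$ and $a_n=\kappa_nb_n$.*

*In each case,*
$$\widehat\beta-\beta=\Sigma^{-1}\mathbb E[\mathcal A_ng(\xi)\,\mathcal A_nm(\xi)]+o_P(a_n^2),\tag{3.1}$$
$$\frac1n\sum_i\{\widehat m(\xi_i)-m(\xi_i)\}^2=\mathbb E[\mathcal A_nm(\xi)^2]+o_P(a_n^2).\tag{3.2}$$

The condition on $\theta$ can always be met by appending the coordinate $\langle\theta,\cdot\rangle$ to $T$. The leading terms do not depend on the kernel exponent $\ell$.

Let $\mu_{x,\zeta}$ be the Gaussian probability measure proportional to $e^{-\zeta\|z-x\|^2/2}\mu(dz)$. Taylor's formula expands the mean of $f-f(x)$ under this measure in a formal series $\sum_{r\ge1}\mathcal L_rf(x)\zeta^{-r}$. Lemma A.3 makes the coefficients explicit, and shows that they have all moments for $r\le R+1$ under (S$_R$). In particular,
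$$\mathcal L_1f(x)=\tfrac12\Delta f(x)-\langle C^{-1}x,\nabla f(x)\rangle,\qquad\mathcal L_r\langle w,\cdot\rangle(x)=(-1)^r\langle C^{-r}w,x\rangle ,$$
where the inner products are understood as almost surely convergent series. Put
$$D_r=\Sigma^{-1}\mathbb E[\mathcal L_rg(\xi)\,\mathcal L_rm(\xi)].$$

**Corollary 3.2.** *Under (H1)–(H4) and (S$_0$),*
$$t_n^2(\widehat\beta^{\,c}-\beta)=D_1+o_P(1),\qquad t_n^2(\widehat\beta^{\,\gamma}-\beta)=(1-\kappa_n/\gamma)^2D_1+o_P(\kappa_n^2).$$
*Hence, if $D_1\ne0$ and $\gamma\le1$,*
$$\frac{|\widehat\beta^{\,\gamma}-\beta|}{|\widehat\beta^{\,c}-\beta|}=(\kappa_n/\gamma-1)^2(1+o_P(1)),\qquad\text{with }(\kappa_n/\gamma-1)^2>1 .$$
*For $\theta$ in the range of $T^*$, $t_n^2(\widehat\beta^{\,\theta}-\beta)$ converges in probability to the vector obtained from $D_1$ by replacing $\nabla f$ in $\mathcal L_1f$ with $\nabla f-\langle\nabla f,\theta\rangle\theta$.*

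**Theorem 3.3.** *Under (H1)–(H4) and (S$_R$), the weights of order $R$ satisfy*
$$t_n^{2R+2}(\widehat\beta^{[R]}-\beta)\xrightarrow{P}D_{R+1},\qquad\frac{t_n^{2R+2}}n\sum_i\{\widehat m(\xi_i)-m(\xi_i)\}^2\xrightarrow{P}\mathbb E[\mathcal L_{R+1}m(\xi)^2].$$

These rates are exact in general. For example, if $p=1$ and $g=m=\langle w,\cdot\rangle$ with $w\neq0$, then $D_{R+1}=\|C^{-R-1/2}w\|^2/\Sigma>0$.

## 4. Application results

Assume (H1)–(H4) throughout this section.

### 4.1. Polynomially decaying eigenvalues

Suppose that $\lambda_j\sim cj^{-a}$ with $a>1$. Put
$$\overline M(t)=\tfrac12\sum_jq_j(2-q_j),\qquad\overline V(t)=\tfrac12\sum_jq_j^2(3-2q_j)=\overline M(t)-t\overline M'(t).$$
Then $\kappa_n=2\overline M(t_n)/\overline V(t_n)$ and $L=\int_0^{t_n}\overline V(t)\,dt/t$.

Riemann sums give $\overline M(t)\sim At^{1/a}$ for some $A>0$. Since $\overline M'$ is decreasing, $t\overline M'/\overline M\to1/a$. Therefore
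$$\kappa_n\to\frac{2a}{a-1},\qquad t_n\sim\Big(\frac{L}{(a-1)A}\Big)^a .$$

Assume (S$_0$) and $D_1\neq0$. A line fitted in the distance then multiplies the error of the slope by $\big(\frac{a+1}{a-1}\big)^2$ in the limit. The only power of the distance that cancels the leading term is $\gamma=2a/(a-1)$, which depends on the law of the curve.

### 4.2. Brownian motion

For Brownian motion in $L^2[0,1]$, $\lambda_j=\{\pi(j-\frac12)\}^{-2}$. Thus
$$t^{-1/2}\sum_jq_j(t)^r\to\frac1\pi\int_0^\infty\frac{dv}{(1+v^2)^r}=\frac12,\ \frac14,\ \frac3{16},\ \frac5{32}\qquad(r=1,2,3,4).$$
It follows that $A=3/8$, $\kappa_n\to4$ and $t_n\sim(8L/3)^2$. Table 1 gives the resulting errors.

**Table 1.** Leading term of $\widehat\beta-\beta$ for Brownian curves, with $\tau_n=(3/(8L))^4$.

| Weights | Condition | Leading term |
|---|---|---|
| local constant | (S$_0$) | $\tau_nD_1$ |
| local linear in the distance | (S$_0$) | $9\tau_nD_1$ |
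| local linear in the squared distance | (S$_0$) | $\tau_nD_1$ |
| local linear in the fourth power | (S$_0$) | $o_P(\tau_n)$ |
| order $R$ | (S$_R$) | $\tau_n^{R+1}D_{R+1}$ |

Theorem 3.1 also covers operators for which (S$_0$) fails. Take $Tx=\int_0^1x$, the index used in the simulations of [12], and write $m=F_0\circ T$ and $g=\mathbf F\circ T$. Then $\|Te_j\|^2=2\lambda_j$ and $b_n^2\sim\frac12t_n^{-3/2}$, so the term in $\Delta f$ is negligible.

The other term of $\mathcal B_n^\kappa f(\xi)$ is $F'(T\xi)$ times a centred Gaussian variable. This variable has variance $2t_n^{-2}\sum_jq_j^2(1-\kappa q_j)^2$, and its covariance with $T\xi$ is $O(1/t_n)=o(b_n)$. After standardisation it is therefore asymptotically independent of $T\xi$, and
$$t_n^{3/2}(\widehat\beta^{\,\gamma}-\beta)\xrightarrow{P}\frac12\Big(1-\frac6\gamma+\frac{10}{\gamma^2}\Big)\Sigma^{-1}\mathbb E[\mathbf F'(T\xi)F_0'(T\xi)].$$
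For $\widehat\beta^{\,c}$ the bracket is replaced by $1$. When the expectation is nonzero, the distance thus multiplies the error by $5$, and the best power, $\gamma=10/3$, divides it by $10$.

## 5. Concluding remarks

The mechanism is simple. Under (S$_0$), the bias at distance $h$ from a typical curve behaves locally like $h^{\kappa_n}$, and almost all the neighbours lie near the boundary of the ball. The fitted line is therefore a tangent, and its intercept is $1-\kappa_n$ times the original bias. The slope estimator involves the product of two such biases.

The results assume a Gaussian law, a deterministic $k$ and a fixed $\theta$. The factor $(\kappa_n-1)^2$ can tend to one, as it does for geometrically decaying eigenvalues. We make no claim about small samples or minimax optimality; a method that knows $T$ can be much faster. Our results do not contradict the theorems of [12], whose bandwidth condition fails here. Nor do they apply to the simulations in [12], where the curves form a one-parameter family.

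## Appendix A. Proofs section

Throughout, $n$ is large, and $c$ denotes positive constants that do not depend on $n$ or on the ball considered.

Put $\alpha_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$. These are independent standard normal variables when $x\sim\mu$. Under $\mu_{x,t}$, the vector $z-x$ has mean $-(I+tC)^{-1}x$ and covariance $C(I+tC)^{-1}$. Thus $t\|z-x\|^2=\sum_j(d_j+\sqrt{q_j}Z_j)^2$, where $q_j=q_j(t)$, $d_j^2=\alpha_j^2q_j(1-q_j)$, and the $Z_j$ are independent standard normal. The mean and variance of $t\|z-x\|^2/2$ are
$$M_x(t)=\tfrac12\sum_j(q_j+d_j^2),\qquad V_x(t)=\sum_j(\tfrac12q_j^2+d_j^2q_j).$$
We also put
$$I_x(t)=-M_x(t)-\log\int e^{-t\|z-x\|^2/2}\mu(dz)=\tfrac12\sum_j\{\log(1+t\lambda_j)-q_j+\alpha_j^2q_j^2\}.$$
The means of these functions over $x\sim\mu$ are $\overline M$, $\overline V$ and $\overline I$. They satisfy $\overline I(t_n)=L$ and $\kappa_n=2\overline M(t_n)/\overline V(t_n)$. The function $N(t)=\sum_jq_j^2$ increases to infinity, and
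$$tI_x'=V_x,\qquad\tfrac12N\le V_x\le\sum_jq_j^2(\tfrac12+\alpha_j^2)\le2I_x,\qquad V_x\le2M_x.\tag{A.1}$$

Call $(x,h)$ *admissible* if the open ball $B=B(x,h)$ satisfies $k/(2n)\le\mu(B)\le2k/n$. The symbols $O$ and $o$ are uniform over admissible pairs.

**Lemma A.1.** *For each admissible pair there is a unique $t>0$ with $M_x(t)=th^2/2$. Write $M,V,I$ for the values of $M_x,V_x,I_x$ at $t$. For every $\varepsilon'>0$,*
$$L-\varepsilon'V-c_{\varepsilon'}\le I\le L+\log2 .$$
*Moreover, $V\to\infty$ uniformly, $1/t\le c(1+\|x\|)$, and $h^2\le\operatorname{tr}C+\|x\|^2$.*

**Proof.** A nondegenerate centred quadratic polynomial in Gaussian variables takes each sign with probability at least an absolute constant $c_0>0$. This follows from the equivalence of its second and fourth moments.

Since $\mu(B)\to0$, we get $h^2<\int\|z-x\|^2d\mu=\operatorname{tr}C+\|x\|^2$. The function $2M_x(t)/t$ decreases continuously from this value to zero, which gives $t$.

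Put $U=t(h^2-\|z-x\|^2)/2$, and let $E_t$ denote expectation under $\mu_{x,t}$. Then $U$ has mean $0$ and variance $V$ under $\mu_{x,t}$, and
$$\mu(B)=e^{-I}Z,\qquad Z=E_t[e^{-U};U>0].$$
Chebyshev's inequality gives $\frac12c_0e^{-\sqrt{2V/c_0}}\le Z\le1$. This proves the bounds on $I$. With (A.1), it also shows that $I\to\infty$.

Fix $t_0$. If $t\ge t_0$, then $V\ge N(t_0)/2$. If $t\le t_0$, then $2I\le t_0\operatorname{tr}C+(1+t_0\lambda_1)V$. As $t_0$ is arbitrary, $V\to\infty$ uniformly. Finally, $1\le I\le t^2(\operatorname{tr}C^2+\lambda_1\|x\|^2)$. □

We also regard functions of $(x,h)$ as random variables, evaluated at $(\xi_1,h_1)$ and restricted to the event that this pair is admissible. We write $O_*(a_n)$ for a variable whose ratio to $a_n$ is bounded in every $L^r$, $r<\infty$. We write $o_*(a_n)$ if the ratio also tends to zero in probability, and hence in every $L^r$. By Hölder's inequality, these symbols obey the usual product rules.

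**Lemma A.2.** *We have $t_n=n^{o(1)}$, $t\le e^2t_n$, $t_n/t=1+o_*(1)$ and $2M/V=\kappa_n(1+o_*(1))$.*

**Proof.** For $1\le s\le t_n$, put $H=\int_s^{t_n}N(u)\,du/u$. Then
$$L-\overline I(s)\ge H/2,\qquad H\ge\max\{N(s),\tfrac12N(\sqrt{t_n})\}\log(t_n/s).\tag{A.2}$$
Taking $s=1$ gives $\log t_n=o(L)$.

For $\delta>0$, (A.1) gives $I_x(e^\delta t_n)\ge I_x(t_n)+\delta N(t_n)/2$. We always have $I_x(t_n)\ge L-N(t_n)/2$, so Lemma A.1 implies $t\le e^2t_n$. Since $I_x(t_n)=L+O_P(\sqrt{N(t_n)})$, it also implies $\mathbb P(t>e^\delta t_n)\to0$.

Now let $\delta\le1$, $1\le s\le e^{-\delta}t_n$ and $\varepsilon'=\delta/12$. If $t\le s$, Lemma A.1 and (A.1) give
$$L-c_\delta\le\overline I(s)+\tfrac32\varepsilon'N(s)+(\tfrac12+\varepsilon')\sum_jq_j(s)^2(\alpha_j^2-1).$$
Since $N(s)\le H/\delta$, the last term is then at least $3H/8-c_\delta$. For $0\le\tau\le1/4$, its moment generating function at $\tau$ is at most $e^{2\tau^2N(s)}$. Chernoff's bound with $\tau=\delta/16$ and (A.2) yield
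$$\mathbb P(t\le s)\le c_\delta e^{-\delta H/64}\le c_\delta(s/t_n)^{\delta N(\sqrt{t_n})/128}.$$
The exponent tends to infinity. On $\{t<1\}$, use also $1/t\le c(1+\|x\|)$ and the Cauchy–Schwarz inequality. This proves $t_n/t=1+o_*(1)$.

Replacing $t_n$ by $t$ changes each term of $M_x$ and $V_x$ by a factor of at most $\max(t/t_n,t_n/t)^2$. The variables $M_x(t_n)$ and $V_x(t_n)$ are Gaussian quadratic forms whose means diverge and whose variances are at most a constant times their means. Their ratios to their means are therefore $1+o_*(1)$. Since $V_x(t_n)\ge\overline V(t_n)/3$, the last claim follows. □

For $\operatorname{Re}\zeta>0$, define
$$\delta_\zeta=-T(I+\zeta C)^{-1}x,\qquad S_\zeta=\sum_j\frac{\lambda_j}{1+\zeta\lambda_j}Te_j\otimes Te_j .$$
Fix a large integer $J>2R+2$, chosen in Lemma A.6 (take $R=0$ for Theorem 3.1). Let $P$ be a continuous polynomial of degree at most $J$ in the variable $T(z-x)$. Its *symbol* is the analytic function
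$$G_P(\zeta)=\sum_{l,r\ge0}\frac{1}{l!\,r!\,2^r}D^{l+2r}P(0)\big[\delta_\zeta^{\otimes l},S_\zeta^{\otimes r}\big].\tag{A.3}$$
For real $\zeta$, Wick's formula shows that $G_P(\zeta)$ is the mean of $P$ under $\mu_{x,\zeta}$.

For an analytic function $G$ on the right half-plane, put
$$\|G\|_t=\sup_{\operatorname{Re}\omega\ge1/2}|\omega|^{-3J}|G(t\omega)|.$$
By Cauchy's estimates, each derivative of $s\mapsto G(t(1+is))$ is bounded by $c\|G\|_t(1+|s|)^{3J}$.

For $f=F\circ T$ as in (H3), let $P_f$ be the Taylor polynomial of $F-F(Tx)$ at $Tx$, of degree $J-1$. Its coefficients are $O_*(1)$.

**Lemma A.3.** *Let $G=G_{P_f}$.*

**(a)** *We have $\sup_{\operatorname{Re}\omega\ge1/2}|\omega|^{-3}\|\delta_{t\omega}\|=O_*(b_n)$. The trace norm of $S_\zeta$ is at most $c/|\zeta|$.*

**(b)** *We have $\|G\|_t=O_*(b_n)$ and*
$$G(t)=\mathcal B_n^0f(x)+o_*(b_n),\qquad tG'(t)=(\mathcal B_n^1-\mathcal B_n^0)f(x)+o_*(b_n).$$

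**(c)** *Under (S$_R$), $G(\zeta)=\sum_{r=1}^{R+1}\mathcal L_rf(x)\zeta^{-r}+\rho(\zeta)$, where the $\mathcal L_rf(\xi)$ have all moments and $\|\rho\|_t=o_*(t_n^{-R-1})$.*

**Proof.** (a) The bound on $S_\zeta$ follows from $|1+\zeta\lambda_j|\ge|\zeta|\lambda_j$. For $\operatorname{Re}\omega>0$,
$$\mathbb E\|\delta_{t_n\omega}\|^2=\sum_j\frac{\lambda_j\|Te_j\|^2}{|1+t_n\omega\lambda_j|^2}\le2b_n^2\max(1,|\omega|^{-2}).$$
By Minkowski's inequality and the equivalence of Gaussian moments, the area integral
$$\Theta^2=\int_{\operatorname{Re}\omega>0}\|\delta_{t_n\omega}\|^2\frac{|\omega|^2}{(1+|\omega|)^5}\,dA(\omega)$$
is $O_*(b_n^2)$. The integrand's first factor is subharmonic. Apply the sub-mean value inequality on the disc with centre $t\omega/t_n$ and radius $t/(4t_n)$. Since $t\le e^2t_n$, this gives
$$\|\delta_{t\omega}\|^2\le c(t_n/t)^4|\omega|^5\Theta^2\qquad(\operatorname{Re}\omega\ge1/2).$$
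Lemma A.2 concludes. The same argument applies with $t_n$ in place of $t$.

(b) The first claim follows from (a) and $1/t_n\le cb_n$. The terms of (A.3) with $l+r\ge2$ have norm $O_*(b_n^2)$. The remaining terms are $DF[\delta_\zeta]+\frac12D^2F[S_\zeta]$.

In trace norm, $t_nS_{t_n}\to TT^*$ and $t_n^2S'_{t_n}\to-TT^*$. This proves the two formulas with $t_n$ in place of $t$. On the event $|t/t_n-1|\le1/8$, Cauchy's estimates bound the error of this replacement by $c|t/t_n-1|\,\|G\|_t=o_*(b_n)$. The complementary event has probability tending to zero, and on it all terms are $O_*(b_n)$.

(c) Finite geometric sums give
$$\delta_\zeta=\sum_{r=1}^{R+1}(-\zeta)^{-r}TC^{-r}x+\zeta^{-R-1}\widetilde\delta_\zeta,\qquad S_\zeta=\sum_{r=0}^R(-1)^r\zeta^{-r-1}TC^{-r}T^*+\zeta^{-R-1}\widetilde S_\zeta,$$
where
$$\widetilde\delta_\zeta=(-1)^RTC^{-R-1}(I+\zeta C)^{-1}x,\qquad\widetilde S_\zeta=(-1)^{R+1}TC^{-R}(I+\zeta C)^{-1}T^* .$$
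By (S$_R$), the series $TC^{-r}\xi$ for $r\le R+1$ converge almost surely and define Gaussian vectors. The trace norm of $\widetilde S_\zeta$ is bounded, and it tends to zero as $|\zeta|\to\infty$.

The argument of (a) applies to $\widetilde\delta$, with $b_n^2$ replaced by $\sum_j\lambda_j^{-2R-1}(1-q_j(t_n))^2\|Te_j\|^2$, which tends to zero. Now substitute the two expansions into (A.3) and collect powers of $1/\zeta$. The coefficients up to order $R+1$ are, by definition, the $\mathcal L_rf(x)$. Every other term contains either one of the two remainders or a factor $\zeta^{-R-2}$. □

Let $\nu=\mu(\cdot\mid B)$, so that $d\nu=Z^{-1}e^{-U}1_{\{U>0\}}d\mu_{x,t}$. Put
$$\chi(s)=E_te^{isU},\qquad y=\frac1{1+is},\qquad Q(ds)=\frac{\chi(s)\,ds}{\int y\chi\,ds}.$$
We write $Q[\cdot]$ for integration against the complex measure $Q$. Inside $Q[\cdot]$, symbols are evaluated at $t(1+is)=t/y$. Let $\mathsf m_r$ be the $r$th moment of the standard normal law.

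**Lemma A.4.** *We have $Z\sim(2\pi V)^{-1/2}$. For every integer $r\ge0$,*
$$\int|s|^r\,d|Q|=O(V^{-r/2}),\qquad Q[(\sqrt Vs)^r]\to\mathsf m_r,\qquad Q[y(\sqrt Vsy)^r]\to\mathsf m_r .$$
*If $\Phi$ has polynomial growth and $\widehat\Phi(s)=\int_0^\infty\Phi(u)e^{-(1+is)u}du$, then*
$$E_\nu[\Phi(U)P]=Q[\widehat\Phi\,G_P].\tag{A.4}$$
*In particular, $\Phi(u)=u^l/l!$ corresponds to $\widehat\Phi=y^{l+1}$.*

**Proof.** For $r\ge2$, the $r$th cumulant of $U$ has modulus $\frac12(r-1)!\sum_j(q_j^r+rd_j^2q_j^{r-1})\le\frac12r!\,V$. Hence $\chi(s/\sqrt V)\to e^{-s^2/2}$ locally uniformly. Also,
$$|\chi(s)|=\prod_j(1+s^2q_j^2)^{-1/4}\exp\Big(-\frac{d_j^2q_js^2}{2(1+s^2q_j^2)}\Big),$$
which decreases in $|s|$. For $|s|\le1/q_1$ it is at most $e^{-Vs^2/4}$.

For $|s|>1/q_1$, use $|\chi(s)|\le|\chi(1/q_1)|^{1/2}|\chi(s)|^{1/2}$ and $q_j\ge q_1\lambda_j/\lambda_1$. For every fixed $j_0$, this gives
$$|\chi(s)|\le c_{j_0}\,e^{-V/(8q_1^2)}\,|q_1s|^{-j_0/4}.$$
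Taking $j_0>4(r+1)$, we obtain $\int_{|s|>1/q_1}|s|^r|\chi|\,ds\le ce^{-V/16}$. Thus $\chi(\cdot/\sqrt V)$ converges to $e^{-s^2/2}$ in $L^1$ with any polynomial weight. This proves the claims on $Q$.

By analytic continuation from real $\zeta$, we have $E_t[e^{isU}P]=\chi(s)G_P(t(1+is))$. The right side is integrable. Fourier inversion and Fubini's theorem give $Z=(2\pi)^{-1}\int y\chi\,ds$ and (A.4). □

We now describe the smoothers in a common form. At $(x,h)=(\xi_i,h_i)$, each one has weights
$$W_{ij}=(k-1)^{-1}\phi(\xi_j)^T\widehat\Gamma^{-1}\mathbf e\qquad(j\in\mathcal N_i).$$
Here $\mathbf e=(1,0,\dots,0)^T$, and $\widehat\Gamma$ is the average over $\mathcal N_i$ of a matrix function $\Psi$. The choices are as follows.

- Local constant: $\phi=\Psi=U^\ell$.
- Local linear: $\phi=U^\ell(1,\varrho)^T$ and $\Psi=\phi\,(1,\varrho)$. In the distance case we divide $\varrho$ by $h^\gamma$.
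- Order $R$: $\phi=(U^l/l!)_{l\le R}$ and $\Psi=(U^{l+r}/(l+r)!)_{l,r\le R}$.

We have used $U(\xi_j)=Mu_{ij}$ and the invariance of the weights under these rescalings.

Put $\Gamma=E_\nu\Psi$, $w=\phi^T\Gamma^{-1}\mathbf e$ and $\Xi=2+t+\|x\|$. Let $E_K$, $\operatorname{Var}_K$ and $\operatorname{Cov}_K$ refer to the probability measure proportional to $U^\ell d\nu$.

**Lemma A.5.** *Let $G=G_P$.*

**(a)** *$E_KP=G(t)+O(V^{-1/2}\|G\|_t)$.*

**(b)** *For the locating function $\|z-x\|^\gamma$,*
$$E_\nu[wP]=G(t)+\frac{2M}{\gamma V}\,tG'(t)+o\Big(\frac MV\|G\|_t\Big).$$

**(c)** *For the weights of order $R$, $E_\nu[wP]=\Lambda[G]$, where $\Lambda$ is a linear functional on analytic functions with $|\Lambda[G]|\le c\|G\|_t$ and*
$$\Lambda[\zeta^{-r}]=0\quad(1\le r\le R),\qquad\Lambda[\zeta^{-R-1}]=((-1)^R+o(1))\,t^{-R-1}.$$

**(d)** *For each smoother, $\|\Gamma^{-1}\|+\sup_B(|\phi|+\|\Psi\|)\le c\,\Xi^c$, with an exponent that does not depend on $J$.*

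**Proof.** (a) By (A.4), $E_KP=Q[y^{\ell+1}G]/Q[y^{\ell+1}]$. Apply Lemma A.4.

(b) Write $\varrho/h^\gamma=1-\gamma\widetilde U/(2M)$, where
$$\widetilde U=\frac{2M}\gamma\big\{1-(1-U/M)_+^{\gamma/2}\big\}.$$
As a function of $U\ge0$, this satisfies $0\le\widetilde U\le cU$. It converges to $U$ locally uniformly, because $M\ge V/2\to\infty$. By (A.4) with $P=1$,
$$E_\nu U^\ell\to\ell!,\qquad E_K\widetilde U\to\ell+1,\qquad\operatorname{Var}_K\widetilde U\to\ell+1 .$$

Let $\Phi(U)=U^\ell(\widetilde U-E_K\widetilde U)$. The function $\widehat\Phi$ and its first two derivatives are uniformly bounded. Since $Q[\widehat\Phi]=0$, we have $\widehat\Phi(0)=O(V^{-1/2})$. Moreover, $\widehat\Phi'(0)\to-i(\ell+1)!$.

Expand both factors of $Q[\widehat\Phi G]=Q[\widehat\Phi\,(G-G(t))]$ at $s=0$. Lemma A.4 gives $Q[s]=o(V^{-1/2})$ and $Q[s^2]\sim1/V$, and the terms of third order are $O(V^{-3/2}\|G\|_t)$. Hence
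$$Q[\widehat\Phi G]=\widehat\Phi'(0)\,\frac{i\,tG'(t)}V+o\Big(\frac{\|G\|_t}V\Big).$$
It follows that
$$\frac{\operatorname{Cov}_K(\widetilde U,P)}{\operatorname{Var}_K\widetilde U}=\frac{tG'(t)+o(\|G\|_t)}{V}.$$
The local linear fit is the value of the regression line at $\varrho=0$, that is, at $\widetilde U=2M/\gamma$. It equals $E_KP$ plus $(2M/\gamma-E_K\widetilde U)$ times the slope just computed. Part (a) and $M\ge V/2$ give (b).

(c) By (A.4), $\Gamma=(Q[y\cdot y^{l+r}])_{l,r}$. Change the polynomial basis to the powers of $v=i\sqrt V(y-1)=\sqrt Vsy$. The Gram matrix $(Q[yv^{l+r}])$ converges to the positive definite matrix $(\mathsf m_{l+r})$. Hence $\Gamma$ is invertible, and $|\det\Gamma|\asymp V^{-R(R+1)/2}$.

Let $\pi(y)$ be the polynomial with coefficient vector $\Gamma^{-1}\mathbf e$, and put $\Lambda[G]=Q[y\pi G]$. Then $E_\nu[wP]=\Lambda[G_P]$ by (A.4). By the definition of $\pi$,
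$$Q[y\pi\psi]=\psi(0)\qquad\text{for every polynomial }\psi(y)\text{ of degree at most }R.$$
Since $\zeta^{-1}=y/t$, this gives $\Lambda[\zeta^{-r}]=0$ for $1\le r\le R$. Taking $\psi=v^r$ shows that the coefficients of $\pi$ in the basis $(v^l)$ are $O(V^{R/2})$. Therefore $|\pi|\le cV^{R/2}(1+\sqrt V|s|)^R$.

For a general $G$, let $\psi$ be the Taylor polynomial of degree $R$ of $y\mapsto G(t/y)$ at $y=1$. Cauchy's estimates bound its coefficients by $c\|G\|_t$, and for all real $s$ they give
$$|G(t/y)-\psi(y)|\le c\|G\|_t\,|s|^{R+1}(1+|s|)^{3J}.$$
Lemma A.4 now yields $\Lambda[G]=\psi(0)+O(V^{-1/2}\|G\|_t)$. This proves the bound on $\Lambda$. For the function $y^{R+1}$, we have $\psi(y)=y^{R+1}-(y-1)^{R+1}$, so $\psi(0)=(-1)^R$.

(d) On $B$ we have $U\le M\le c\,\Xi^3$ and $h\le c\,\Xi$, and also $V\le2M$. It therefore suffices to bound $|\det\Gamma|$ below by a negative power of $\Xi$. The preceding steps do this for every smoother except the projection.

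For the projection, $\det\Gamma=(E_\nu U^\ell)^2\operatorname{Var}_K\varrho$. The probability measure proportional to $U^\ell d\nu$ has density at most $c\sqrt V$ with respect to $\mu_{x,t}$. Under $\mu_{x,t}$, the variable $\varrho$ is normal with variance
$$\sigma_t^2=\langle\theta,C(I+tC)^{-1}\theta\rangle\ge c/(1+t).$$
Its Lebesgue density under the weighted measure is thus at most $c\sqrt V/\sigma_t$. Consequently,
$$\operatorname{Var}_K\varrho\ge c\,\sigma_t^2/V.\tag{A.5}$$
□

For the weights of order $R$, put $\mathcal A_n=(-1)^Rt_n^{-R-1}\mathcal L_{R+1}$ and $a_n=t_n^{-R-1}$. Theorem 3.3 then amounts to (3.1) and (3.2).

**Lemma A.6.** *Under the assumptions of the relevant theorem, for each $f\in\{m,g_1,\dots,g_p\}$,*
$$\mathsf Bf(x,h):=E_\nu[w\,(f-f(x))]=\mathcal A_nf(x)+o_*(a_n).$$

**Proof.** On $B$, we have $|f(z)-f(x)-P_f|\le O_*(1)\|T(z-x)\|^J$. Lemma A.3(a) gives $E_t\|T(z-x)\|^J=O_*(t_n^{-J/2})$. Also $|w|\,d\nu/d\mu_{x,t}\le c\,\Xi^c$ and $\Xi=O_*(t_n)$. Choosing $J$ large enough, we get
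$$\mathsf Bf=E_\nu[wP_f]+o_*(a_n).$$
For the local constant, distance and order-$R$ smoothers, the claim now follows from Lemmas A.2, A.3 and A.5.

For the projection, write $\theta=T^*\theta'$. Then $\varrho=\langle\theta',T(z-x)\rangle$ is a polynomial of the kind considered above, and
$$E_\nu[wP_f]=E_KP_f-\frac{\operatorname{Cov}_K(P_f,\varrho)}{\operatorname{Var}_K\varrho}\,E_K\varrho .$$
Lemmas A.3 and A.5(a) give
$$E_KP_f=\mathcal B_n^0f(x)+o_*(b_n),\qquad E_K\varrho=-\langle\theta,(I+t_nC)^{-1}x\rangle+o_*(b_n).$$
The symbol of $\varrho P_f$ is $DF[S_\zeta\theta']$ plus terms of norm $O_*(b_n^2)=o_*(1/t_n)$. Therefore
$$t_n\operatorname{Cov}_K(P_f,\varrho)=\langle\nabla f(x),\theta\rangle+o_*(1).$$

Applying Lemma A.5(a) to $\varrho$ and $\varrho^2$ gives
$$|t_n\operatorname{Var}_K\varrho-t_n\sigma_t^2|\le\Theta'V^{-1/2},\qquad\Theta'=O_*(1).$$
Here $t_n\sigma_t^2\ge c_1>0$, and $t_n\sigma_t^2\to1$ in probability. If $\Theta'V^{-1/2}\le c_1/2$, then $t_n\operatorname{Var}_K\varrho\ge c_1/2$. Otherwise $V\le(2\Theta'/c_1)^2$, and (A.5) gives $t_n\operatorname{Var}_K\varrho\ge c/\Theta'^2$. Hence $(t_n\operatorname{Var}_K\varrho)^{-1}=1+o_*(1)$, which completes the proof. □

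**Lemma A.7.** *With probability tending to one, all pairs $(\xi_i,h_i)$ are admissible, all matrices $\widehat\Gamma$ are invertible, and for each $f\in\{m,g_1,\dots,g_p\}$,*
$$\max_{i,j}|W_{ij}|\le\frac{n^{o(1)}}k,\qquad\max_i\Big|\sum_jW_{ij}f(\xi_j)-f(\xi_i)-\mathsf Bf(\xi_i,h_i)\Big|\le k^{-1/4}.$$

**Proof.** The variable $\mu(B(\xi_i,h_i))$ is distributed as the $(k-1)$th order statistic of $n-1$ independent uniform variables. All pairs are therefore admissible, except on an event of probability at most $2ne^{-ck}$. Also $\max_i\|\xi_i\|\le\log n$ with probability tending to one.

For such pairs, Lemma A.2 gives $\Xi\le n^{o(1)}$ uniformly. By Lemma A.5(d), the quantities $\Gamma^{-1}$, $\Psi$, $\phi$ and $\phi\,(f-f(x))$ are then bounded by $n^{o(1)}$ on the ball.

Given $(\xi_i,h_i)$, the $k-2$ other curves in the open ball are i.i.d. with law $\nu$. The centre contributes $n^{o(1)}/k$ to each average. By Hoeffding's inequality, the averages of $\Psi$ and $\phi\,(f-f(x))$ over $\mathcal N_i$ are within $k^{-1/3}$ of their $\nu$-means, except with probability $c\exp(-k^{1/3}n^{-o(1)})$. Assumption (H4) permits a union bound over $i$. Finally, $\|\widehat\Gamma^{-1}-\Gamma^{-1}\|\le n^{o(1)}k^{-1/3}$, and the claims follow. □

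**Proof. (Theorems 3.1 and 3.3)** We work on the event of Lemma A.7, which depends only on the curves. Write $\mathsf Bf_i=\mathsf Bf(\xi_i,h_i)$. On this event $\sum_jW_{ij}^2\le k^{-1/2}$, so (H2) gives
$$\widetilde{\mathbf X}_i=\eta_i-\mathsf Bg_i+r_i,\qquad\widetilde Y_i-\widetilde{\mathbf X}_i^T\beta=\epsilon_i-\mathsf Bm_i+r_i',$$
with $n^{-1}\sum_i(|r_i|^2+r_i'^2)=O_P(k^{-1/2})$.

By Lemma A.6, exchangeability and Markov's inequality,
$$\frac1n\sum_i\{\mathsf Bf_i-\mathcal A_nf(\xi_i)\}^2=o_P(a_n^2).$$
The $L^4$ norm of $\mathcal A_nf(\xi)$ is $O(a_n)$. Chebyshev's inequality therefore gives
$$\frac1n\sum_i\mathsf Bg_i\,\mathsf Bm_i=\mathbb E[\mathcal A_ng\,\mathcal A_nm]+o_P(a_n^2),$$
and likewise for the other products.

Conditionally on the curves, $\eta_i\epsilon_i$, $\eta_i\mathsf Bm_i$ and $\epsilon_i\mathsf Bg_i$ are centred and independent over $i$. Their averages are $O_P(n^{-1/2})$. By the Cauchy–Schwarz inequality, the terms containing $r_i$ or $r_i'$ contribute $O_P(k^{-1/4})$. Both errors are $o_P(a_n^2)$, since $a_n\ge n^{-o(1)}$.

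As $a_n\to0$, we also have $n^{-1}\sum_i\widetilde{\mathbf X}_i\widetilde{\mathbf X}_i^T\to\Sigma$ in probability. This proves (3.1).

Finally,
$$\widehat m(\xi_i)-m(\xi_i)=\mathsf Bm_i-r_i'-(\mathbf X_i-\widetilde{\mathbf X}_i)^T(\widehat\beta-\beta).$$
The last term has root mean square $O_P(a_n^2)$, and (3.2) follows. □

**Proof. (Corollary 3.2)** Under (S$_0$), $b_n\asymp1/t_n$. Since $\overline M(t)=o(t)$ and $\overline V(t)\to\infty$, we have $\kappa_nb_n\to0$. Thus Theorem 3.1(iii) applies.

By dominated convergence, the Gaussian vectors $t_nT(I+t_nC)^{-1}\xi$ and $t_n^2TC(I+t_nC)^{-2}\xi$ both converge to $TC^{-1}\xi$ in every $L^r$. Hence, uniformly in $\kappa\ge0$,
$$\|t_n\mathcal B_n^\kappa f-(1-\kappa)\mathcal L_1f\|_{L^2(\mu)}=o(1+\kappa).$$
The same convergence identifies the limit of $t_n\mathcal A_nf$ for the projection. Substituting into (3.1) gives the three expansions. For $\gamma\le1$ we have $\kappa_n/\gamma-1\ge\kappa_n/2>1$, which gives the statement on the ratio. □
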